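\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\bu}{\vect{u}}
\newcommand{\bv}{\vect{v}}
\newcommand{\bw}{\vect{w}}
\newcommand{\by}{\vect{y}}
\newcommand{\bz}{\vect{z}}
\newcommand{\f}{\vect{f}}
\newcommand{\n}{\vect{n}}
\newcommand{\eps}{\vect{\varepsilon}}
\newcommand{\Vh}{\vect{V}_h}
\newcommand{\Zh}{\vect{Z}_h}
\newcommand{\Qh}{\mathcal{Q}_h}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Eho}{\mathcal{E}_h^{o}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jump}[1]{[\![#1]\!]}
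\newcommand{\av}[1]{\{#1\}}
\newcommand{\trin}{|\!|\!|}

\begin{document}

\title[A short analysis of a DG preconditioner for Stokes]{A short analysis of an auxiliary space preconditioner for the Stokes problem with slip boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the preconditioner of Ayuso de Dios, Brezzi, Marini, Xu and Zikatanov for $H(\dv)$-conforming discontinuous Galerkin approximations of the Stokes problem with slip conditions is optimal on quasi-uniform meshes of convex polygons and polyhedra. For the standard element families the proof needs no Korn inequality, no exact sequence and no auxiliary mixed problem. Quasi-uniformity is used tacitly in the original argument, and an example shows that shape regularity alone is not enough.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

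This paper concerns the iterative solution of discontinuous Galerkin (DG) approximations of the Stokes system in a polygon or polyhedron $\Omega\subset\R^d$, $d=2,3$, with slip conditions on its boundary $\Gamma$:
\begin{equation}\label{stokes}
\left\{
\begin{aligned}
-\mathbf{div}(2\nu\eps(\bu))+\nabla p&=\f, &\dv\bu&=0 &&\text{in }\Omega,\\
\bu\cdot\n&=0, &(\eps(\bu)\n)\cdot\vect{t}&=0 &&\text{on }\Gamma.
\end{aligned}\right.
\end{equation}
Here $\eps(\bu)$ is the symmetric part of $\nabla\bu$, $\n$ is the outer unit normal, and $\vect t$ is any tangent vector. The viscosity can be scaled out, so we take $2\nu=1$.

The approximations in question go back to \cite{CKS,WangYe}. Their velocity space $\Vh$ is $H(\dv)$-conforming, and the discrete velocity solves a symmetric positive definite problem on the subspace $\Zh$ of divergence-free fields. Ayuso de Dios, Brezzi, Marini, Xu and Zikatanov \cite{ABMXZ} precondition this problem by combining the $L^2$ projection $\Pi_h$ onto $\Zh$ with a preconditioner for the unconstrained problem on $\Vh$. Their main result \cite[Lemma 6.6]{ABMXZ} says that, on a convex domain, the combination is optimal whenever the unconstrained preconditioner is. Different solvers for such discretizations were later proposed in \cite{ABM,KanschatMao,RS}, but we know of no other proof of this result.

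The proof in \cite{ABMXZ} has three stages. First, the energy norm is shown to be equivalent to the broken $H^1$ norm. This discrete Korn inequality is derived from a continuous one, from Brenner's inequality \cite{Brenner}, from $L^p$ regularity for a dual elasticity problem, and from a special trace estimate. Second, $\Pi_h$ is bounded in the broken $H^1$ norm, by means of a discrete exact sequence, a discrete Helmholtz decomposition and the error analysis of a mixed method. Third, the fictitious space lemma \cite{Nep,Xu} is applied.

We prove the same result (Theorem \ref{thm:main}) by estimating $\Pi_h$ directly in the energy norm. If $\bw$ is the gradient part of $\bv\in\Vh$ and $I_h$ is the canonical interpolation operator, then
\[
\bv-\Pi_h\bv=I_h\bw+\Pi_h(\bw-I_h\bw).
\]
This identity replaces the second stage, and it is the same in two and three dimensions. Its right-hand side depends on $\bv$ only through $\dv\bv$, which is the trace of $\eps(\bv)$. The full gradient of $\bv$ therefore never has to be estimated, and the first stage can be omitted altogether. The third stage reduces to a comparison of two suprema. From \cite{ABMXZ} we keep the use of $H^2$ regularity for the Neumann problem and of an inverse inequality. Comparing an $L^2$ projection with an interpolant is also a classical device; see \cite{BrambleXu} and, for divergence-free spaces, \cite{HR}.

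We assume that the meshes are quasi-uniform. Only shape regularity is stated in \cite{ABMXZ}, but the proof of Lemma 5.1 there applies the inverse inequality with the global mesh size. The assumption cannot simply be dropped: Proposition \ref{prop:graded} gives shape-regular meshes of a convex quadrilateral on which the condition number is unbounded.

For the element families of \cite{ABMXZ}, the proof of the main theorem ends in Section \ref{sec:prec} and uses nothing that follows it. Section \ref{sec:korn} is a complement. It contains an elementary proof of the discrete Korn inequality and deduces the error estimates of \cite[Theorem 4.5]{ABMXZ} for piecewise $H^2$ velocities, with a necessary correction to the norm on their right-hand side. Appendix \ref{app} contains the example.

We write $\|\cdot\|_{m,D}$ and $|\cdot|_{m,D}$ for the norm and seminorm of $H^m(D)$ and $(\cdot,\cdot)_D$ for the $L^2$ inner product, omitting $D$ when $D=\Omega$. Boldface marks vector-valued objects, and $L^2_0(\Omega)$ consists of the $L^2$ functions with zero mean. The positive constants $c$ and $C$ may depend on $\Omega$, the polynomial degree, the penalty parameter and the shape regularity, and on the quasi-uniformity constant where that property is assumed.

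\section{Continuous Problem}\label{sec:cont}

Let $\Omega$ be a bounded, connected Lipschitz polygon or polyhedron, and let $\f\in\vect L^2(\Omega)$. Denote by $\vect H^1_{0,n}(\Omega)$ and $\vect H_{0,n}(\dv;\Omega)$ the subspaces of $\vect H^1(\Omega)$ and $\vect H(\dv;\Omega)$ on which $\bv\cdot\n=0$ on $\Gamma$. A weak solution of \eqref{stokes} is a pair $(\bu,p)\in\vect H^1_{0,n}(\Omega)\times L^2_0(\Omega)$ with $\dv\bu=0$ and
\begin{equation}\label{weak}
(\eps(\bu),\eps(\bv))-(p,\dv\bv)=(\f,\bv)\qquad\forall\,\bv\in\vect H^1_{0,n}(\Omega).
\end{equation}

The analysis of the preconditioner uses a single fact about partial differential equations \cite[Theorem 3.2.1.3]{Grisvard}: {\it if $\Omega$ is convex, then for every $g\in L^2_0(\Omega)$ there is $q\in H^2(\Omega)$ with}
\begin{equation}\label{neumann}
\Delta q=g\ \text{ in }\Omega,\qquad \nabla q\cdot\n=0\ \text{ on }\Gamma,\qquad |q|_{2}\le C\|g\|_0 .
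\end{equation}

\section{Discrete setting and notations}\label{sec:setting}

\subsection{Meshes and norms}
Let $\Th$ be a shape-regular family of conforming simplicial meshes of $\Omega$, with element diameters $h_T$ and $h=\max h_T$. The family is {\it quasi-uniform} if in addition $h\le Ch_T$ for all $T\in\Th$. Let $\Eho$ be the set of interior faces (edges if $d=2$), and let $h_e$ be the diameter of a face $e$. If $e$ separates $T^1$ and $T^2$, with outer normals $\n^1$ and $\n^2$, we set
\[
\av{\vect\tau}=\tfrac12(\vect\tau^1+\vect\tau^2),\qquad
\jump{\bv}=\bv^1\odot\n^1+\bv^2\odot\n^2,
\]
where $\bv\odot\n=(\bv\n^T+\n\bv^T)/2$. Note that $|\jump{\bv}|\le|\bv^1-\bv^2|\le\sqrt2\,|\jump{\bv}|$. The subscripts $\Th$ and $\Eho$ indicate sums of integrals over elements and interior faces, and $\vect H^s(\Th)$ is the space of piecewise $H^s$ fields. For $\bv\in\vect H^1(\Th)$ we put
\begin{gather*}
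|\bv|_{1,h}=\|\nabla\bv\|_{0,\Th},\qquad
|\jump{\bv}|_*^2=\sum_{e\in\Eho}h_e^{-1}\|\jump{\bv}\|_{0,e}^2,\\
\|\bv\|_{DG}^2=|\bv|_{1,h}^2+|\jump{\bv}|_*^2,\qquad
\|\bv\|_{E}^2=\|\eps(\bv)\|_{0,\Th}^2+|\jump{\bv}|_*^2 .
\end{gather*}

\subsection{Discrete spaces}
As in \cite{ABMXZ}, the velocity space $\Vh\subset\vect H_{0,n}(\dv;\Omega)$ is built from one of the elements $\mathbf{RT}_k$, $\mathbf{BDM}_k$ or $\mathbf{BDFM}_{k+1}$, with $k\ge1$. The pressure space $\Qh=\dv\Vh$ consists of the piecewise polynomials with zero mean of degree at most $k$, $k-1$ or $k$, respectively. We set
\[
\Zh=\{\bv\in\Vh:\ \dv\bv=0\}.
\]
We need two textbook properties of these spaces; see \cite[Chapter III]{BF}.
\begin{description}
\item[(P1)] {\it Interpolation.} For $\bw\in\vect H^1(\Th)\cap\vect H_{0,n}(\dv;\Omega)$, the canonical interpolant $I_h\bw\in\Vh$ satisfies $\dv I_h\bw=\dv\bw$ whenever $\dv\bw\in\Qh$, and
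\begin{equation}\label{interp}
h^{-1}\|\bw-I_h\bw\|_0+\|\bw-I_h\bw\|_{DG}\le C|\bw|_{1,h}.
\end{equation}
\item[(P2)] {\it Inverse inequality.} On quasi-uniform meshes,
\begin{equation}\label{inverse}
\|\bv\|_{DG}\le Ch^{-1}\|\bv\|_0\qquad\forall\,\bv\in\Vh .
\end{equation}
\end{description}
In both estimates the jump terms are reduced to the usual elementwise bounds by the trace inequality
\begin{equation}\label{trace}
\|\phi\|_{0,\partial T}^2\le C\big(h_T^{-1}\|\phi\|_{0,T}^2+h_T|\phi|_{1,T}^2\big).
\end{equation}

\section{The discontinuous Galerkin method}\label{sec:dg}

The method uses the symmetric interior penalty form
\[
a_h(\bu,\bv)=(\eps(\bu),\eps(\bv))_{\Th}
-\langle\av{\eps(\bu)},\jump{\bv}\rangle_{\Eho}
-\langle\jump{\bu},\av{\eps(\bv)}\rangle_{\Eho}
+\alpha\langle h_e^{-1}\jump{\bu},\jump{\bv}\rangle_{\Eho}.
\]
Only the tangential components of a field in $\Vh$ can jump, so this is the form used in \cite{ABMXZ}. The discrete problem is: {\it Find $(\bu_h,p_h)\in\Vh\times\Qh$ such that}
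\begin{equation}\label{dg}
\left\{
\begin{aligned}
a_h(\bu_h,\bv)-(p_h,\dv\bv)&=(\f,\bv)&&\forall\,\bv\in\Vh,\\
(q,\dv\bu_h)&=0&&\forall\,q\in\Qh .
\end{aligned}\right.
\end{equation}

For $\bv\in\Vh$, the trace and local inverse inequalities, applied to the piecewise polynomial $\eps(\bv)$, give
$|\langle\av{\eps(\bv)},\jump{\bv}\rangle_{\Eho}|\le C_t\|\eps(\bv)\|_{0,\Th}|\jump{\bv}|_*$.
We assume throughout that the penalty parameter is large enough, namely $\alpha\ge2C_t^2+\frac12$. Young's inequality then yields
\begin{equation}\label{energy}
\tfrac12\|\bv\|_E^2\le a_h(\bv,\bv)\le C\|\bv\|_E^2\qquad\forall\,\bv\in\Vh .
\end{equation}
If $\|\bv\|_E=0$, then $\bv$ is a rigid motion of $\Omega$ tangent to $\Gamma$. It vanishes at the corners of $\Omega$, where the normals of the adjacent faces span $\R^d$. Being affine, it vanishes everywhere. Hence $\|\bv\|_a=a_h(\bv,\bv)^{1/2}$ is a norm on $\Vh$. Since $|\dv\bv|\le\sqrt d\,|\eps(\bv)|$ and $|\eps(\bv)|\le|\nabla\bv|$ pointwise, \eqref{energy} implies
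\begin{equation}\label{sandwich}
c\|\dv\bv\|_0\le\|\bv\|_a\le C\|\bv\|_{DG}\qquad\forall\,\bv\in\Vh .
\end{equation}

Taking $q=\dv\bu_h$ in \eqref{dg} shows that $\bu_h\in\Zh$, so the velocity solves the positive definite problem
\begin{equation}\label{reduced}
a_h(\bu_h,\bz)=(\f,\bz)\qquad\forall\,\bz\in\Zh .
\end{equation}
If $\f=0$, then $\bu_h=0$, and $p_h=0$ because $\dv\Vh=\Qh$. The square system \eqref{dg} is therefore uniquely solvable.

\section{The preconditioner}\label{sec:prec}

\subsection{The projection onto divergence-free fields}
Let $\Pi_h:\vect L^2(\Omega)\to\Zh$ be the $L^2$-orthogonal projection. In \cite{ABMXZ}, $\Pi_h\bv$ is defined as the divergence-free component in the discrete Helmholtz decomposition of $\bv\in\Vh$. That decomposition is $L^2$-orthogonal, so the two definitions agree.

\begin{lemma}\label{lem:proj}
Let $\Omega$ be convex and the meshes quasi-uniform. Then there is a constant $C_\Pi$, independent of $h$, such that $\|\Pi_h\bv\|_a\le C_\Pi\|\bv\|_a$ for all $\bv\in\Vh$.
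\end{lemma}

\begin{proof}
Take $q$ from \eqref{neumann} with $g=\dv\bv$, and put $\bw=\nabla q\in\vect H^1_{0,n}(\Omega)$. By {\bf (P1)}, $\bv-I_h\bw$ lies in $\Zh$, so $\Pi_h$ leaves it fixed. Moreover $\Pi_h\bw=0$, because $(\nabla q,\bz)=-(q,\dv\bz)=0$ for all $\bz\in\Zh$. Therefore
\begin{equation}\label{identity}
\bv-\Pi_h\bv=I_h\bw+\Pi_h(\bw-I_h\bw).
\end{equation}
The projection $\Pi_h$ does not increase the $L^2$ norm, and $\bw$ has no jumps. Using \eqref{inverse}, \eqref{interp} and \eqref{neumann} in turn, we get
\[
\|\bv-\Pi_h\bv\|_{DG}\le\|I_h\bw\|_{DG}+Ch^{-1}\|\bw-I_h\bw\|_0\le C|\bw|_1\le C\|\dv\bv\|_0 .
\]
By \eqref{sandwich} this gives $\|\bv-\Pi_h\bv\|_a\le C\|\bv\|_a$, and the lemma follows.
\end{proof}

\subsection{The condition number}
We identify $\Vh$ and $\Zh$ with their duals through the $L^2$ inner product. The form $a_h$ then defines symmetric positive definite operators $\tilde A_h$ on $\Vh$ and $A_h$ on $\Zh$, the latter being the operator of \eqref{reduced}. The adjoint $\Pi_h^*$ of $\Pi_h:\Vh\to\Zh$ is the inclusion of $\Zh$ in $\Vh$. Given a symmetric positive definite preconditioner $\tilde B_h$ for $\tilde A_h$, the preconditioner of \cite{ABMXZ} for $A_h$ is
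\[
B_h=\Pi_h\tilde B_h\Pi_h^* .
\]
We write $\kappa$ for the ratio of the largest to the smallest eigenvalue. A preconditioner is {\it optimal} if this ratio, for the preconditioned operator, is bounded over the family of meshes.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$, $d=2,3$, be a convex polygon or polyhedron, and let the meshes be quasi-uniform. Let $\Vh$ and $\alpha$ be as in Sections \ref{sec:setting} and \ref{sec:dg}. Then, for every symmetric positive definite $\tilde B_h$,
\[
\kappa(B_hA_h)\le C_\Pi^2\,\kappa(\tilde B_h\tilde A_h).
\]
In particular, if $\tilde B_h$ is optimal for $\tilde A_h$, then $B_h$ is optimal for $A_h$.
\end{theorem}

\begin{proof}
For $\bz\in\Zh$, the Cauchy--Schwarz inequality for $a_h$, with its equality case, gives
\begin{equation}\label{sups}
(A_h^{-1}\bz,\bz)=\sup_{0\ne\by\in\Zh}\frac{(\bz,\by)^2}{\|\by\|_a^2},\qquad
(\tilde A_h^{-1}\bz,\bz)=\sup_{0\ne\bv\in\Vh}\frac{(\bz,\bv)^2}{\|\bv\|_a^2}.
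\end{equation}
Since $\Zh\subset\Vh$ and $(\bz,\bv)=(\bz,\Pi_h\bv)$, Lemma \ref{lem:proj} shows that
\[
(A_h^{-1}\bz,\bz)\le(\tilde A_h^{-1}\bz,\bz)\le C_\Pi^2\,(A_h^{-1}\bz,\bz).
\]
Let $b_0\le b_1$ be the extreme eigenvalues of $\tilde B_h\tilde A_h$. Then $(B_h\bz,\bz)=(\tilde B_h\bz,\bz)$ lies between $b_0(\tilde A_h^{-1}\bz,\bz)$ and $b_1(\tilde A_h^{-1}\bz,\bz)$. Hence the spectrum of $B_hA_h$ is contained in $[b_0,C_\Pi^2b_1]$.
\end{proof}

This completes the proof of the main result. The next proposition, proved in Appendix \ref{app}, shows that a restriction on the grading of the meshes is needed, even with exact solves on $\Vh$. The $H^1$ stability of the ordinary $L^2$ projection is subject to a similar restriction \cite{BY,CT}.

\begin{proposition}\label{prop:graded}
There are a convex quadrilateral and a shape-regular sequence of nested triangulations $\mathcal T_J$ of it with the following property. For $\mathbf{BDM}_1$ elements, any fixed $\alpha$ as in Section \ref{sec:dg}, and $\tilde B_h=\tilde A_h^{-1}$, the condition number $\kappa(B_hA_h)$ on $\mathcal T_J$ tends to infinity with $J$.
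\end{proposition}

\section{Korn's inequality and error estimates}\label{sec:korn}

In this section $\Omega$ need not be convex and the meshes need only be shape-regular. The following lemma contains \cite[Lemma 4.2]{ABMXZ}. As in \cite{BDG,Brenner}, we pass to a nearby continuous field. We choose it tangent to $\Gamma$, so that Korn's inequality for it reduces to an integration by parts. This last observation, for polyhedra, is found in Bauer and Pauly \cite{BP} and rests on a formula of Grisvard \cite[Section 3.1.1]{Grisvard}.

\begin{lemma}\label{lem:korn}
Let $\bv$ be a piecewise polynomial field of degree at most $m$, where $m\ge1$, with $\bv\cdot\n=0$ on $\Gamma$. Then
\[
|\bv|_{1,h}\le\sqrt2\,\|\eps(\bv)\|_{0,\Th}+C|\jump{\bv}|_* .
\]
\end{lemma}

\begin{proof}
Let $x$ be a Lagrange node of degree $m$, and let $\delta(x)$ be the sum of $|\jump{\bv}(x)|$ over the interior faces containing $x$. The elements containing $x$ are connected through these faces, so the values $\bv|_T(x)$, $T\ni x$, differ by at most $C\delta(x)$. Choose one of these values, $\vect\xi$. Let $\bw(x)$ be its orthogonal projection onto the space of vectors tangent to all boundary faces containing $x$; thus $\bw(x)=\vect\xi$ at an interior node.

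On each boundary face $e\ni x$ we have $\bv\cdot\n_e=0$, and hence $|\vect\xi\cdot\n_e|\le C\delta(x)$. The normals $\n_e$ belong to a finite set determined by $\Omega$, so $|\vect\xi-\bw(x)|\le C\delta(x)$. The values $\bw(x)$ define a continuous piecewise polynomial field $\bw$ with $\bw\cdot\n=0$ on $\Gamma$, and by scaling
\begin{equation}\label{close}
|\bv-\bw|_{1,h}^2\le C\sum_{T\in\Th}h_T^{d-2}\sum_{x\in T}\delta(x)^2\le C|\jump{\bv}|_*^2 .
\end{equation}

On each element, the field $\vect F=(\bw\cdot\nabla)\bw-(\dv\bw)\bw$ has divergence $\nabla\bw:\nabla\bw^T-(\dv\bw)^2$. On a face, in orthonormal coordinates whose last axis is normal to it, the normal component of $\vect F$ is
\[
\sum_{j<d}(w_j\,\partial_jw_d-w_d\,\partial_jw_j).
\]
Only tangential derivatives occur. This component is therefore continuous across interior faces, and it vanishes on $\Gamma$, where $w_d=0$. The divergence theorem gives $(\nabla\bw,\nabla\bw^T)=\|\dv\bw\|_0^2$, that is,
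\[
2\|\eps(\bw)\|_0^2=|\bw|_1^2+\|\dv\bw\|_0^2 .
\]
Thus $|\bw|_1\le\sqrt2\,\|\eps(\bw)\|_0$, and \eqref{close} and the triangle inequality finish the proof.
\end{proof}

By \eqref{energy} and Lemma \ref{lem:korn}, the norms $\|\cdot\|_a$ and $\|\cdot\|_{DG}$ are uniformly equivalent on $\Vh$.

\begin{remark}\label{rem:abstract}
The result of \cite{ABMXZ} is formulated for abstract spaces satisfying exactness and approximation assumptions, the three families being the examples. Theorem \ref{thm:main} extends to every space $\Vh\subset\vect H_{0,n}(\dv;\Omega)$ of piecewise polynomials of bounded degree that contains the $\mathbf{RT}_0$ space. This inclusion follows from the approximation assumption of \cite{ABMXZ}. Indeed, let $I_h^0$ be the $\mathbf{RT}_0$ interpolant, which also satisfies {\bf (P1)}. Put $\by=\bv-\bw$, with $\bw$ as in the proof of Lemma \ref{lem:proj}. Then $\dv\by=0$, so $I_h^0\by\in\Zh$ and $\Pi_h\bv=I_h^0\by+\Pi_h(\by-I_h^0\by)$. As before, $\|\Pi_h\bv\|_{DG}\le C\|\by\|_{DG}\le C\|\bv\|_{DG}$, and the norm equivalence gives Lemma \ref{lem:proj}.
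\end{remark}

For $\bv\in\vect H^2(\Th)$ let $\trin\bv\trin^2=\|\bv\|_{DG}^2+\sum_Th_T^2|\eps(\bv)|_{1,T}^2$. By \eqref{trace}, $|a_h(\bu,\bv)|\le C\trin\bu\trin\,\trin\bv\trin$. On $\Vh$ this norm is equivalent to $\|\cdot\|_{DG}$, by the local inverse inequality. The error estimates now follow by the standard argument.

\begin{theorem}\label{thm:error}
Let $(\bu,p)$ be a weak solution of \eqref{stokes} with $\bu\in\vect H^2(\Th)$. Then the solution of \eqref{dg} satisfies, for all $\bv_h\in\Zh$ and $q_h\in\Qh$,
\begin{equation}\label{error}
\trin\bu-\bu_h\trin\le C\trin\bu-\bv_h\trin,\qquad
\|p-p_h\|_0\le C\big(\|p-q_h\|_0+\trin\bu-\bv_h\trin\big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{weak}, the stress $\eps(\bu)-p\mathbf I$ is piecewise $H^1$ and has divergence $-\f$. Its traction is continuous across interior faces and normal on $\Gamma$. Integrating by parts on each element and subtracting \eqref{dg}, we obtain
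\begin{equation}\label{orth}
a_h(\bu-\bu_h,\bv)=(p-p_h,\dv\bv)\qquad\forall\,\bv\in\Vh .
\end{equation}
For $\bz=\bu_h-\bv_h\in\Zh$ this gives
\[
c\trin\bz\trin^2\le a_h(\bz,\bz)=a_h(\bu-\bv_h,\bz)\le C\trin\bu-\bv_h\trin\,\trin\bz\trin,
\]
which proves the first estimate. Next, by \cite[Chapter I, Corollary 2.4]{GR} there is $\bw\in\vect H^1_0(\Omega)$ with $\dv\bw=q_h-p_h$ and $|\bw|_1\le C\|q_h-p_h\|_0$. Taking $\bv=I_h\bw$ in \eqref{orth} and using {\bf (P1)}, we find
\begin{align*}
\|q_h-p_h\|_0^2&=(q_h-p,q_h-p_h)+a_h(\bu-\bu_h,I_h\bw)\\
&\le C\big(\|p-q_h\|_0+\trin\bu-\bu_h\trin\big)\|q_h-p_h\|_0 ,
\end{align*}
which proves the second.
\end{proof}

\begin{remark}
In \cite[Theorem 4.5]{ABMXZ} the estimates are printed with $\|\cdot\|_{DG}$ in place of $\trin\cdot\trin$, although the continuity of $a_h$ is stated there in the latter norm. The stronger norm is needed on the right-hand side. To see this, fix a plane mesh with an interior edge $e$ on the line $x_2=0$. Let $\bz\in\Zh$ be the curl of the quadratic bubble of $e$; its tangential jump $[z_1]$ is nonzero at the midpoint of $e$. Consider the exact solutions
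\[
\bu=\curl\big(\delta^2\chi(x_1)\eta(x_2/\delta)\big),\qquad p=0,
\]
where $\curl=(\partial_2,-\partial_1)^T$, $\chi\ge0$ is a smooth bump supported near that midpoint, and $\eta\in C_c^\infty(\R)$ has $\eta''(0)=1$. As $\delta\to0$ we have $\|\bu\|_{DG}=O(\delta^{1/2})$, while $|a_h(\bu_h,\bz)|=|a_h(\bu,\bz)|\to\frac12|\int_e\chi[z_1]|>0$. So the printed velocity estimate fails for $\bv_h=0$.
\end{remark}

\appendix
\section{Proof of Proposition \ref{prop:graded}}\label{app}

We construct a self-similar mesh carrying a discrete harmonic function that grows towards a corner, but more slowly than the inverse of the distance to it. Truncations of this function make the two suprema in \eqref{sups} differ by an unbounded factor.

\subsection{The meshes}
Let $M$ be large, to be fixed below, and put
\[
\rho=2/M^2,\qquad X_0=(1,0),\qquad X_1=(1/M,1/M),\qquad X_{j+2}=\rho X_j .
\]
Let $\Omega$ be the convex quadrilateral whose vertices are $0$, $X_1$, $X_0$ and the mirror image of $X_1$ in the horizontal axis. The triangles $T_j=[X_j,X_{j+1},X_{j+2}]$, $j\ge0$, and their mirror images form an infinite mesh of $\Omega$. They are all similar: the cotangents of the angles of $T_j$ at $X_j$, $X_{j+1}$, $X_{j+2}$ are
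\[
c_0=M-1,\qquad c_1=\frac{1-c_0c_2}{c_0+c_2},\qquad c_2=1-\frac2M .
\]
The mesh $\mathcal T_J$, $J\ge1$, consists of $T_0,\dots,T_{2J-1}$, the triangle $[0,X_{2J},X_{2J+1}]$, and their mirror images. These meshes are nested and conforming, and they contain only two shapes of triangles. For $\mathbf{BDM}_1$ elements, $\Zh$ consists of the curls of the continuous piecewise quadratics that vanish on $\Gamma$.

\subsection{A discrete harmonic function}
Let $\psi$ be a quadratic on a triangle $T$ with cotangents $c_k$. Let $\psi_k$ be its value at vertex $k$, and $N_k$ twice its value at the opposite midpoint. With $\{i,j,k\}=\{0,1,2\}$,
\begin{equation}\label{p2}
6\int_T|\nabla\psi|^2=\sum_{k=0}^2c_k\big[(\psi_i-\psi_j)^2+2(\psi_i+\psi_j-N_k)^2+2(N_i-N_j)^2\big].
\end{equation}
This follows from the edge midpoint quadrature rule and the identity $2|T||\vect g|^2=\sum_kc_k(\vect g\cdot\vect e_k)^2$ for $\vect g\in\R^2$, where $\vect e_k$ is the edge vector opposite to vertex $k$.

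We look for a continuous piecewise quadratic $\psi$ on the infinite mesh that is even with respect to the horizontal axis, vanishes on the two sides of $\Omega$ through $0$, and satisfies $\psi(\rho x)=\mu\psi(x)$. It is determined by $\mu$ and by the vector
\[
\xi=\Big(2\psi\big(\tfrac{X_2+X_4}2\big),\ 2\psi\big(\tfrac{X_2+X_3}2\big),\ 2\psi\big(\tfrac{X_1+X_2}2\big),\ \psi(X_2)\Big)^T .
\]
We require that $(\nabla\psi,\nabla\varphi)=0$ for every interior nodal basis function $\varphi$. By symmetry and self-similarity it is enough to impose this at the four nodes in $\xi$. Put $s=c_0+c_2$ and $S=s+c_1$. Differentiating \eqref{p2}, we obtain the system $K\xi=0$, where
\[
K=\begin{pmatrix}
S&-c_0&-c_2\mu&-c_1(1+\mu)\\
-c_0&2S&-c_1(1+\mu)&-s\\
-c_2\mu^{-1}&-c_1(1+\mu^{-1})&2S&-s\\
-c_1(1+\mu^{-1})&-s&-s&3S+\frac{c_1}2(\mu+\mu^{-1})
\end{pmatrix}.
\]
Set $\mu=-Mt$ with $2\le t\le4$. As $M\to\infty$ we have $c_0/M\to1$, $c_1\to-1$ and $c_2\to1$. Hence, uniformly in $t$,
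\[
\frac KM\to K_\infty(t)=\begin{pmatrix}
1&-1&t&-t\\
-1&2&-t&-1\\
0&0&2&-1\\
0&-1&-1&3+\frac t2
\end{pmatrix},\qquad \det K_\infty(t)=3-t .
\]
For large $M$ the determinant of $K$ therefore vanishes at some $t_M$, and $t_M\to3$. The kernel of $K_\infty(3)$ is spanned by $(11,8,1,2)^T$, so we can choose null vectors $\xi$ of $K$ converging to this vector. This defines $\psi$, and for large $M$
\begin{equation}\label{mu}
1<|\mu|<1/\rho .
\end{equation}

Let $\lambda_j$ be the piecewise linear hat function of $X_j$, and put $\bv_n=\lambda_{2n+2}\curl\lambda_{2n+1}$ for $n\ge0$. This is a $\mathbf{BDM}_1$ field supported in $T_{2n}\cup T_{2n+1}$, with zero normal component on $\Gamma$. By scaling, $\|\bv_n\|_0=\|\bv_0\|_0$ and
\begin{equation}\label{gamma}
(\curl\psi,\bv_n)=\mu^n\gamma,\qquad \gamma=\int_{T_0\cup T_1}\lambda_2\,\nabla\lambda_1\cdot\nabla\psi .
\end{equation}
We claim that $\gamma\ne0$ for large $M$. Recall that, for two vertices $i\ne j$ of a triangle $T$, the number $-2|T|\nabla\lambda_i\cdot\nabla\lambda_j$ is the cotangent at the third vertex. The integral over $T_1$ thus involves only $c_1$, $c_2$ and $\xi$, and stays bounded as $M\to\infty$. On $T_0$ the nodal values of $\psi$ converge to those of $2\lambda_2(\lambda_2-\lambda_0)$, for which the integral equals $-c_0/4+c_2/6$. Hence $\gamma/M\to-1/4$. We now fix $M$ such that $\gamma\neq0$ and \eqref{mu} holds.

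\subsection{Truncation}
Let $\psi_J$ be the continuous piecewise quadratic on $\mathcal T_J$ that vanishes at the nodes in $\rho^J\overline\Omega$ and equals $\psi$ at all other nodes. It coincides with $\psi$ outside $D_J=\rho^{J-1}\overline\Omega$, and its trace on $\Gamma$ does not depend on $J$. Among the continuous piecewise quadratics on $\mathcal T_J$ with this trace, let $\chi_J$ be the one of least Dirichlet energy. The meshes are nested, so $|\chi_J|_1\le|\chi_1|_1$. Put
\[
\bz_J=\curl(\psi_J-\chi_J)\in\Zh .
\]
By \eqref{mu} and \eqref{gamma} we can fix $n$ so that, for all $J\ge n+2$,
\[
|(\bz_J,\bv_n)|\ge|\mu|^n|\gamma|-|\chi_1|_1\|\bv_0\|_0\ge1 .
\]
As $\|\bv_n\|_a$ is bounded independently of $J$, \eqref{sups} gives
\begin{equation}\label{lower}
(\tilde A_h^{-1}\bz_J,\bz_J)\ge c .
\end{equation}

Now let $\by=\curl\varphi\in\Zh$, with $\varphi=0$ on $\Gamma$. The choice of $\chi_J$ gives $(\bz_J,\by)=(\nabla\psi_J,\nabla\varphi)$. Since $\psi$ is discrete harmonic, only the nodal values of $\varphi$ in $D_J$ contribute to this product. By scaling, and because $\varphi(0)=0$,
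\[
|(\bz_J,\by)|\le C|\mu|^J\|\varphi\|_{L^\infty(D_J)}\le C|\mu\rho|^J\|\by\|_{L^\infty(D_J)}\le C|\mu\rho|^J\|\by\|_E .
\]
For the last step, note that the mesh of $D_J$ is a scaled copy of $\mathcal T_1$. The part of $\|\by\|_E$ coming from its elements and interior edges is invariant under scaling. It is a norm on the finite-dimensional space $\Vh|_{D_J}$, because a plane rigid motion tangent to two non-parallel segments is zero. By \eqref{energy} and \eqref{sups},
\begin{equation}\label{upper}
(A_h^{-1}\bz_J,\bz_J)\le C|\mu\rho|^{2J}.
\end{equation}

For $\tilde B_h=\tilde A_h^{-1}$, the extreme eigenvalues of $B_hA_h$ are the extreme values of the quotient $(\tilde A_h^{-1}\bz,\bz)/(A_h^{-1}\bz,\bz)$ over nonzero $\bz\in\Zh$. By \eqref{lower} and \eqref{upper}, the largest one is at least $c|\mu\rho|^{-2J}$.

To bound the smallest one, take the fixed field $\bz=\curl(\lambda_0\lambda_2)$. Its support $D$ is the union of $T_0$ and its mirror image, and has two non-parallel sides on $\Gamma$. The same finite-dimensional argument gives $\|\bv\|_{0,D}\le C\|\bv\|_a$ on $\Vh$, so $(\tilde A_h^{-1}\bz,\bz)\le C$. On the other hand, $(A_h^{-1}\bz,\bz)\ge\|\bz\|_0^4/\|\bz\|_a^2\ge c$. The smallest eigenvalue is thus at most $C$. Therefore $\kappa(B_hA_h)\ge c|\mu\rho|^{-2J}$, which tends to infinity by \eqref{mu}. \qed

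\end{document}
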